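# Fair k-Center Problem with Outliers in Polylogarithmic Working Space per Attribute

Claude

*Autonomous unpublished manuscript*

**Abstract:** Clustering algorithms for massive data are judged by their memory as well as their accuracy. Known algorithms for the fair $k$-center problem with $z$ outliers keep at least the $k$ centers in memory. We show that this is unnecessary when the input is read-only with random access and the output is write-only. For $n$ points with $m$ attributes in any metric, we give a randomized algorithm that runs in expected polynomial time and uses $O(m\log n+\log^4 n)$ bits, for all $k$ and $z$. With probability at least $1-1/n$, it has approximation ratio 3 (2 if $m=1$), without exceeding any quota or the outlier budget. Smaller ratios are NP-hard to attain. If $m$ is fixed and $(1+\epsilon)z$ outliers are allowed, the expected time is $\tilde O(n^2/\epsilon)$, which is nearly optimal in $n$. For each fixed $\gamma>0$, we also obtain the same ratios with $z$ outliers deterministically, in polynomial time and $O(m\log n+n^\gamma)$ bits. Finally, we show that a polynomially smaller dependence on $m$ would give a corresponding space saving for directed reachability.

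**Key words:** $k$-center problem; fairness constraints; outlier constraints; working space; derandomization

## 1 Introduction

A large dataset is often summarized by a few of its own points. The $k$-center problem asks for $k$ representatives such that every point is close to one of them. Two further requirements arise in applications. The summary should represent each demographic group in a prescribed way, which leads to a quota on the centers of each attribute [2]. It should also not be dictated by a few noisy points, which leads to a budget of $z$ outliers [3]. Yuan et al. [1] studied both requirements on data too large for main memory.

**Definition 1** An instance of the *fair $k$-center problem with outliers* consists of a set $Q$ of $n$ points, a distance function $\delta$, an attribute function $I:Q\to\{1,\dots,m\}$, quotas $k_1,\dots,k_m$ with sum $k\ge1$, and an integer $0\le z<n$. A set $S\subseteq Q$ is *feasible* if it has at most $k_j$ points of each attribute $j$. The optimum $\mathrm{OPT}$ is the least $r$ such that, for some feasible $S$, at most $z$ points are farther than $r$ from $S$.

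When memory is unrestricted, the approximability of the problem is settled. Linear programming gives ratio 2 for $m=1$ [4] and ratio 3 in general [5, 6]. A ratio below 2 is NP-hard for $m=1$ [7], and a ratio below 3 is NP-hard already for $m=2$ [8].

The necessary amount of memory is less well understood. Without outliers, Chiplunkar et al. [9] obtain ratio $3+\epsilon$ while storing $O(km)$ points for each guess of the radius. With outliers, the streaming algorithms of Refs. [10, 11] have larger ratios and store a number of points that grows with $kz$. Yuan et al. [1] aim at a working space of $O(km)$ points, independent of $z$.

The size of the solution is usually taken as the ideal amount of memory [9]. It is not a lower bound, however, because a center can be written out and then forgotten. We therefore ask whether the optimal ratio can be reached in polynomial time by an algorithm that can store neither the centers nor the outliers.

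We answer this question for read-only input with random access.

1. A randomized algorithm attains ratio 3, or 2 for $m=1$, with probability at least $1-1/n$. It discards at most $z$ points, runs in expected polynomial time, and uses $O(m\log n+\log^4n)$ bits, including all stored randomness. If $m$ is fixed and $s\ge0$ extra outliers are allowed, its expected time is $\tilde O(n^2(1+z/(s+1)))$ (Theorem 1).
2. For each fixed $0<\gamma\le1$, a deterministic algorithm attains the same ratios with at most $z$ outliers, in time $n^{O(1/\gamma)}$ and $O(m\log n+n^\gamma)$ bits (Theorem 2).
3. Any finite ratio requires $\Omega(n^2)$ time in the worst case. Moreover, a finite ratio in polynomial time and $m^{1-\gamma}\operatorname{polylog}n$ bits would decide reachability in a directed graph on $V$ in polynomial time and $|V|^{1-\gamma}\operatorname{polylog}|V|$ bits (Theorem 3).

For two attributes and $k=z=\sqrt n$, for example, the memory falls from polynomial to polylogarithmic in $n$ with no loss in the ratio. Our algorithms reread the data many times, so they are not streaming algorithms.

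We partition the data around random pivots. The expected number of points assigned to any given point is exactly one, and this preserves the outlier budget. The partition is never stored. It is recomputed recursively whenever it is needed.

The main difficulty is that the random choices cannot be stored either. A single recursive call may inspect polynomially many of them, and an expected error of one point would already destroy the exact budget. We show that a seed of $O(\log^4n)$ bits preserves both the expected assignment and the expected running time. The quotas are then enforced by an auction whose whole state consists of $m$ integers.

## 2 Related Work

Quotas form a partition matroid. For matroid center with outliers, Refs. [12] and [13] give combinatorial algorithms with ratios 7 and 5, respectively. Recent streaming work on fair $k$-center includes Ref. [14]. All these algorithms store their centers.

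The algorithm of Ref. [1] selects candidates greedily, ignoring attributes, and then applies matching. Its analysis, which states ratio 4, assumes that no candidate is an outlier of the optimal solution. This assumption can fail. Take four sites holding 4 red, 3 red, 2 blue, and 1 blue points, with distance 1 inside a site and a large distance between sites. For quotas $(1,1)$ and $z=4$, the optimum is 1. Both candidates are red, so one red center is returned, and filling the blue quota with the lone blue point serves at most five points. We do not use that analysis.

Biswas et al. [15] study approximation with read-only input for covering and independence problems. As they note, Luby's algorithm [16] finds a maximal independent set in $O(\log^2n)$ bits, but such simulations need not take polynomial time. This gives ratio 2 for $m=1$ and $z=0$. We know of no published constant-ratio algorithm with outliers that runs in polynomial time and polylogarithmic space, even for $m=1$.

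We use several earlier ideas.

- Selecting weighted, well-separated cells by matroid optimization follows Refs. [5, 6], where the cells come from a linear program.
- Our cells come from the Pivot process of Ailon et al. [17], whose analysis also uses the symmetry among the remaining points.
- Recursive evaluation of this process is due to Refs. [18, 19]. Our potential function is a version of the martingale analysis of Dalirrooyfard et al. [20].
- Division into stages of decreasing degree follows Ref. [21].
- Limited independence is used for local computation in Refs. [22, 23], with seed lengths that grow with the degree. Ghaffari [24] gives an efficient local algorithm for a different independent set process. We need arbitrary degrees and nearly exact expected cell sizes.
- Lemma 3 is a relative-error form of the inclusion–exclusion argument of Ref. [25].
- Lemma 6 adapts the auction method [26]. Section 4.2 follows Nisan's method of fixing hash functions one at a time [28].

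Section 3 fixes the model, Section 4 contains the algorithms and proofs, and Section 5 concludes.

## 3 Preliminary

We identify $Q$ with $\{0,\dots,n-1\}$ and assume $m,k\le n$. The distance is symmetric and satisfies the triangle inequality. As in Ref. [1], distinct points may be at distance 0. Note that $\mathrm{OPT}$ is a distance between two input points.

In unit time, an algorithm can read an attribute or a quota, or compare $\delta(u,v)$ with $\delta(x,y)$ or $2\delta(x,y)$. A radius is stored as a pair of points. The input cannot be changed, and the output cannot be read. A random bit can be reused only if it is stored. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved by enumeration. The symbol $[E]$ is the indicator of $E$, and $\tilde O$ hides polylogarithmic factors.

Fix a radius $r$, and write
$$B(v)=\{u\in Q:\delta(u,v)\le2r\},\qquad \Gamma(v)=\{I(u):\delta(u,v)\le r\}.$$
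Thus $v\in B(v)$, and $u\in B(v)$ if and only if $v\in B(u)$.

We use one external result. Let $F$ be a coordinatewise monotone map from $\{0,\dots,a_{\max}\}^m$ to itself. For fixed $m$, nested binary search finds a fixed point of $F$ with $O(\log^m a_{\max})$ evaluations [27]. It stores two grid points at each of its $m$ levels.

## 4 Problem and Algorithm

### 4.1 Randomized fair *k*-center with outliers

We first describe the partition. Let $X_1,\dots,X_N$ be samples from a set of size $q$ that contains $Q$. Start with the set $A_0=Q$ of *alive* points. If $X_t\in A_{t-1}$, then $X_t$ becomes a *pivot* with *cell*
$$C(X_t)=B(X_t)\cap A_{t-1},$$
and $A_t=A_{t-1}\setminus C(X_t)$. Otherwise $A_t=A_{t-1}$. The cells are disjoint, and any two pivots are more than $2r$ apart.

Put $d_t(v)=|B(v)\cap A_t|$. Let $\omega_t(u)$ be 1 if $u\in A_t$, let it be $|C(u)|$ if $u$ has become a pivot by step $t$, and let it be 0 otherwise. Then $\sum_u\omega_t(u)=n$. For a set $Z$, write $\omega_t(Z)=\sum_{u\in Z}\omega_t(u)$.

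An *allocation* assigns to some pivots $p$ an attribute in $\Gamma(p)$, using each attribute $j$ at most $k_j$ times. Its *value* is the total size of the cells of these pivots.

**Lemma 1** (a) An allocation of value $V$ yields a feasible set that has at least $V$ points within distance $3r$, or within distance $2r$ if $m=1$.

(b) Let $r\ge\mathrm{OPT}$, and let $Z$ be the set of points farther than $r$ from a fixed optimal solution, so that $|Z|\le z$. If $A_N=\varnothing$, then some allocation has value $n-\omega_N(Z)$.

**Proof** (a) For each allocated pivot $p$, open the first point of the assigned attribute within distance $r$ of $p$. It is within $3r$ of every point of $C(p)$. If $m=1$, open $p$ itself.

(b) Each pivot outside $Z$ has an optimal center within distance $r$. These centers are distinct, because pivots are more than $2r$ apart. Assign each such pivot the attribute of its center. ■

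The sets $A_t$ are too large to store, so we evaluate them by Algorithm 1.

**Algorithm 1 Alive$(v,t)$**

```
Input: point v and step t
Step 1: for i = 1, ..., t
Step 2:     if X_i is in B(v)
Step 3:         if Alive(X_i, i-1), return false;
Step 4: return true
Output: whether v belongs to A_t
```

By induction on $t$, the loop returns false exactly at the step that removes $v$. Let $c_t(v)$ count the loop iterations of Alive$(v,t)$, including those of nested calls. Then $c_0(v)=0$ and
$$c_t(v)=c_{t-1}(v)+[v\in A_{t-1}]\Big(1+\sum_{u\in B(v)}[X_t=u]\,c_{t-1}(u)\Big).\tag{1}$$

A *sweep* lists the pivots and their cells as follows. For each $v\in Q$, run Alive$(v,N)$. If it stops at a step $i$ with $X_i=v$, then $v$ is a pivot. Its cell is found by running Alive$(u,i-1)$ for all $u\in B(v)$.

To measure the cost of a sweep, put $g_t(x)=\sum_{u\in B(x)}c_t(u)$ and define
$$W_t=\sum_{v\in Q}c_t(v)+\sum_{i\le t}\sum_{x\in A_{i-1}}[X_i=x]\,g_{i-1}(x),$$
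$$\Phi_t=\sum_{x\in A_t}\big(q+g_t(x)\big),\qquad Y_t=W_t+\frac{2(N-t)}{q}\,\Phi_t .$$
A sweep performs $W_N=Y_N$ loop iterations and $O(n^2)$ other operations. Initially $Y_0=2Nn$.

**Lemma 2** Fix $X_1,\dots,X_{t-1}$, and let $X_t$ be uniform. Then $\mathbb E\,\omega_t(u)=\omega_{t-1}(u)$ for every $u$, and $\mathbb E\,Y_t\le Y_{t-1}$.

**Proof** Write $A,d,g$ for the values at step $t-1$. If $u\notin A$, its weight does not change. If $u\in A$, its weight becomes $d(u)$ with probability $1/q$, becomes 0 with probability $(d(u)-1)/q$, and otherwise stays 1. The mean is 1.

Let $\Delta(v)=c_t(v)-c_{t-1}(v)$. By Eq. (1), $\Delta(v)=0$ for $v\notin A$, and $\mathbb E\,\Delta(v)=(q+g(v))/q$ for $v\in A$. The symmetry of $B$ gives
$$\Phi_t\le\sum_{x\in A_t}(q+g(x))+\sum_{v\in A}d(v)\Delta(v).$$
A point $x\in A$ is removed with probability $d(x)/q$. Hence
$$\mathbb E\,\Phi_t\le\sum_{x\in A}\Big(1-\frac{d(x)}q\Big)(q+g(x))+\sum_{v\in A}\frac{d(v)}q(q+g(v))=\Phi_{t-1}.$$
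Finally,
$$\mathbb E\,(W_t-W_{t-1})=\sum_{x\in A}\frac{q+2g(x)}q\le\frac{2\Phi_{t-1}}q .$$
These two bounds give $\mathbb E\,Y_t\le Y_{t-1}$. ■

Next we generate the samples from a short seed. Let $b$ be a power of two with $8\le b\le\sqrt n$. This section's algorithm uses $b=8$, and Section 4.2 uses a larger value. Let $\nu$ be the least power of two with $\nu\ge n$, and set
$$q=b\nu,\qquad\eta=n^{-10},\qquad\theta=1-\frac3{8b}.$$
Let $h$ and $\lambda$ be the least integers with
$$(4/b)^h\le\eta/n,\qquad \theta^\lambda\le\eta/n .$$

The sequence has one *stage* for each $D=\nu,\nu/2,\dots,1$, in this order. A stage consists of $\lambda$ *phases*, each with $L=\nu/D$ samples. Thus $LD/q=1/b$.

Regard $Q$ as a subset of the field $\mathbb F_q$. The *seed* of a phase is a uniformly random polynomial of degree less than $4h$ over $\mathbb F_q$. The samples are its values at $L$ fixed distinct arguments, so they are uniform and $4h$-wise independent. Different phases have independent seeds.

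There are $\Pi=O(b\log^2n)\le n$ phases and $N=O(bn\log n)\le n^2$ samples. All seeds together occupy $O(bh\log^3n)$ bits.

We analyze one phase at a time, with all earlier phases fixed. Let $\Pr^*$ and $\mathbb E^*$ refer to the experiment in which the samples of this phase are fully independent.

**Lemma 3** Let $J$ be a set of fewer than $2h$ indices of the phase, let $x_j\in\mathbb F_q$ for $j\in J$, and let $U\subseteq Q$ satisfy $|U|\le2hD$. Let $E$ be the event that $X_j=x_j$ for all $j\in J$ and that no other sample of the phase lies in $U$. Then $\Pr[E]\le(1+\eta)\Pr^*[E]$.

**Proof** Put $L'=L-|J|$ and $\beta=|U|/q$, so that $L\beta\le2h/b$. If $L'<2h$, the samples are fully independent and there is nothing to prove. Otherwise $\beta\le1/b$.

In both experiments, the prescribed values have probability $q^{-|J|}$. Given these values, the other samples are $2h$-wise independent. By Bonferroni's inequality, they all avoid $U$ with probability at most
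$$\sum_{i=0}^{2h}(-1)^i\binom{L'}i\beta^i\le(1-\beta)^{L'}+\binom{L'}{2h}\beta^{2h}\le(1-\beta)^{L'}+(e/b)^{2h}.$$
Here we used that the sum up to $2h-1$ is a lower bound on $(1-\beta)^{L'}$. Also,
$$(1-\beta)^{L'}\ge4^{-\beta L}\ge2^{-h/2}.$$
The relative error is therefore at most $(2^{1/4}e/b)^{2h}\le(4/b)^{2h}\le\eta$. ■

Let $A$ be the alive set at the start of the phase, and put $B_A(v)=B(v)\cap A$. For $R\subseteq A$, let $J(R)$ be the smallest set of indices of the phase with the following property: if $X_i\in B_A(y)$ for some $y\in R\cup\{X_j:j\in J(R)\}$, then $i\in J(R)$. Clearly $J(R)=\bigcup_{v\in R}J(v)$.

The *trace* of $R$ is $\tau(R)=\{(j,X_j):j\in J(R)\}$. The phase is *sparse* if $|J(v)|<h$ for all $v\in A$. An alive point $v$ is *heavy* if more than $D/2$ points of $B(v)$ are alive.

**Lemma 4** Suppose that $|B_A(v)|\le D$ for all $v\in A$. Let $\omega$, $Y$, and $H$ be the weights, the potential, and the number of heavy points at the start of the phase. Let primes denote their values at its end. Then:

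(a) the phase is sparse with probability at least $1-\eta$;

(b) $\mathbb E\,H'\le\theta H$;

(c) $\mathbb E\big([\text{sparse}]\,\omega'(u)\big)\le(1+\eta)\,\omega(u)$ for every $u$, and $\mathbb E\big([\text{sparse}]\,Y'\big)\le(1+\eta)Y$.

**Proof** (a) If $|J(v)|\ge h$, there is an ordered tree with root $v$ and $h$ further nodes, labelled by distinct indices, in which each node's sample lies in $B_A$ of its parent's point. There are at most $4^h$ tree shapes. Each shape has at most $(LD)^h$ choices of indices and values, and each choice has probability $q^{-h}$. The total is at most $(4/b)^h\le\eta/n$. Now sum over $v$.

(b) Let $v$ be heavy. For an index $i$ and a point $u\in B_A(v)$, consider the event that $X_i=u$ and no other sample of the phase lies in $B_A(u)\cup B_A(v)$. On this event, $u$ becomes a pivot and removes $v$. By pairwise independence, its probability is at least
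$$\frac1q\Big(1-\frac{2LD}q\Big)\ge\frac3{4q}.$$
These events are disjoint, and there are more than $LD/2$ of them. So $v$ is removed with probability at least $3/(8b)$. No point becomes heavy during the phase.

(c) Call a function of the samples *local* if it is a finite sum of terms
$$f(\tau(R))\qquad\text{or}\qquad f(\tau(R))\,[X_i=w],$$
where $f\ge0$, $R\subseteq A$, $|R|\le2$, $i$ is an index of the phase, and $w\in Q\setminus A$. We first show that every local function $V$ satisfies
$$\mathbb E\big([\text{sparse}]\,V\big)\le(1+\eta)\,\mathbb E^*V.\tag{2}$$

Let $\tau=\{(j,x_j):j\in J\}$ be a possible trace of $R$, and let $U$ be the union of the sets $B_A(y)$ over $y\in R\cup\{x_j:j\in J\}$. The event $\tau(R)=\tau$ says exactly that $X_j=x_j$ on $J$ and that all other samples avoid $U$. In a sparse phase, only traces with $|J|\le2h-2$ occur, and for these $|U|\le2hD$.

An additional condition $X_i=w$ with $w\notin A$ makes the event empty if $i\in J$. Otherwise it prescribes one more value, which lies outside $U$. Hence Lemma 3 applies to all these events. Summing with nonnegative coefficients proves Eq. (2).

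By Lemma 2, $\mathbb E^*\omega'(u)=\omega(u)$ and $\mathbb E^*Y'\le Y$. It remains to show that $\omega'(u)$ and $Y'$ are local.

For $v\in A$, the trace $\tau(v)$ determines whether, when, and by which pivot $v$ is removed in this phase. Indeed, the trace contains every sample that can remove $v$ or a point of the trace, so their removal times follow by induction on the step. For $u\in A$, we have
$$\omega'(u)=[u\text{ stays alive}]+\sum_{v\in A}[u\text{ removes }v],$$
which is local. For $u\notin A$, the weight is constant.

We next claim that, throughout the phase, $c_t(v)$ is local with every $R$ contained in $\{v\}$. If $v\notin A$, it is constant. For $v\in A$, use induction on $t$ in Eq. (1).

- The factor $[v\in A_{t-1}]$ is a function of $\tau(v)$.
- A summand with $u\notin A$ is a constant multiple of $[X_t=u]$, which is an allowed factor.
- If $u\in B_A(v)$, then $\tau(v)$ determines whether $X_t=u$, and on that event it also determines $\tau(u)$. Thus $[X_t=u]f(\tau(u))$ is a function of $\tau(v)$, and each term of $[X_t=u]\,c_{t-1}(u)$ has the required form.

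This proves the claim. Finally, $Y'$ is a nonnegative combination of constants and terms
$$c_t(u),\qquad[x\in A_t],\qquad[x\in A_t]\,c_t(u),\qquad[X_t=x,\ x\in A_{t-1}]\,c_{t-1}(u),$$
where $t$ is in the phase and $x\in A$. Each indicator is a function of $\tau(x)$, and the trace of a pair determines the traces of its members. Hence $Y'$ is local. ■

We now combine the phases. A *run* is a choice of all seeds. Suppose phase $\pi$ ends at step $t$, leaves $H$ heavy points, and is followed by $\ell$ more phases in its stage. Define its *risk* by
$$\rho_\pi=Y_t/n^6+H\theta^\ell,$$
and put $\rho_0=Y_0/n^6\le2n^{-3}$.

The run *fails* at the first phase that is not sparse or has $\rho_\pi\ge1$. Before failure, put $\bar\omega_\pi=\omega_t$ and $\bar Y_\pi=Y_t$. From the failing phase on, put $\rho_\pi=1$, $\bar\omega_\pi=0$, and $\bar Y_\pi=0$.

**Lemma 5** (a) For any fixed earlier seeds, the expectations over the seed of phase $\pi$ satisfy
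$$\mathbb E\,\rho_\pi\le\rho_{\pi-1}+3\eta,\qquad\mathbb E\,\bar\omega_\pi(u)\le\bar\omega_{\pi-1}(u)+\eta n,\qquad\mathbb E\,\bar Y_\pi\le(1+\eta)\bar Y_{\pi-1}.$$

(b) A run that never fails has $A_N=\varnothing$ and $W_N<n^6$.

(c) If all phases up to and including that of step $t$ are sparse, then Alive$(v,t)$ has recursion depth at most $h\Pi+1$.

**Proof** If the run has not failed by the end of a stage, then $H<1$, so no heavy point remains. This gives the degree bound of Lemma 4 for the next stage. For the first stage the bound is trivial. When $D=1$, every alive point is heavy. Together with $W_N=Y_N$, this proves (b).

Part (a) is immediate if the run has already failed. Otherwise its last two inequalities follow from Lemma 4(c). For the risk, the event that the phase is not sparse contributes at most $\eta$. On the sparse event, the $Y$-term contributes at most its old value plus $\eta$. By Lemma 4(b), the expected $H$-term does not increase within a stage, and after the first phase of a stage it is at most $n\theta^\lambda\le\eta$.

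For (c), the nested calls on the stack have indices $i_1>i_2>\cdots$, where
$$X_{i_{a+1}}\in B(X_{i_a}),\qquad X_{i_a}\in A_{i_{a+1}-1}.$$
Let $i_a,\dots,i_{a'}$ be those in one phase, with $a'>a$. The samples at $i_a,\dots,i_{a'-1}$ were alive when the phase began, so these indices all belong to $J(X_{i_a})$. Each phase therefore contributes at most $h$ calls. ■

We turn to the quotas. We must find a best allocation without storing the pivots. Put $M=n+1$ and $a_{\max}=Mn^2$. For $a\in\{0,\dots,a_{\max}\}^m$, the *price* of attribute $j$ for pivot $p\in\{0,\dots,n-1\}$ is
$$y_j(p)=\lfloor(a_j+p)/n\rfloor .$$
Increasing $a_j$ by one changes this price for at most one pivot.

Each pivot $p$ chooses its cheapest attribute in $\Gamma(p)$, with ties broken by index, provided that the price is less than $M|C(p)|$. Otherwise it chooses nothing. Let $n_j(a)$ count the pivots that choose $j$, and define
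$$F(a)_j=\begin{cases}a_j+1,&n_j(a)>k_j,\\ a_j-1,&n_j(a)<k_j\text{ and }a_j>0,\\ a_j,&\text{otherwise.}\end{cases}$$
Since $n_j(a)=0$ when $a_j=a_{\max}$, the map $F$ sends the grid to itself. One sweep with $m$ counters evaluates $F$.

**Algorithm 2 FindAllocation**

```
Input: radius r and the seeds of a run
Step 1: a <- (0, ..., 0);
Step 2: while F(a) differs from a, set a <- F(a)
Output: a, which describes the choices of all pivots
```

**Lemma 6** At every fixed point of $F$, the choices form an allocation of maximum value. Algorithm 2 finds a fixed point with $O(mn^3)$ sweeps and $O(m\log n)$ additional bits. For fixed $m$, nested binary search finds one with $O(\log^mn)$ sweeps and $O(\log n)$ additional bits.

**Proof** We first check that $F$ is monotone. Increase one coordinate $a_i$ by one. For $j\ne i$, the count $n_j$ cannot decrease, so $F(a)_j$ cannot decrease. The value $F(a)_i$ could decrease only if $n_i$ fell from above $k_i$ to below $k_i$. This is impossible, because at most one pivot changes its choice.

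The iterates from 0 therefore increase, and they stop within $ma_{\max}$ steps. The bound for fixed $m$ follows from Section 3.

At a fixed point, $n_j\le k_j$, with equality whenever $a_j>0$. Put $\ell_j=\lfloor a_j/n\rfloor$, so that $\ell_j\le y_j(p)\le\ell_j+1$, and let
$$\varphi(p)=\max\Big\{0,\ \max_{j\in\Gamma(p)}\big(M|C(p)|-y_j(p)\big)\Big\}.$$
Let $V$ be the value of the chosen allocation, and let $V^*$ be the value of any allocation. Then
$$MV\ge\sum_p\varphi(p)+\sum_jk_j\ell_j,\qquad MV^*\le\sum_p\varphi(p)+\sum_jk_j\ell_j+n.$$
Thus $V^*-V\le n/M<1$. Both values are integers, so $V\ge V^*$. ■

Algorithm 3 combines these parts with $b=8$. Its parameter $s\ge0$, with $z+s<n$, is the number of extra outliers allowed. The original problem is the case $s=0$.

**Algorithm 3 Fair k-center with outliers in small space**

```
Input: an instance and an integer s
Step 1: lo <- -infinity; hi <- +infinity;
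Step 2: while some pair of points has distance in (lo, hi)
Step 3:     choose such a pair uniformly; let r be its distance;
Step 4:     repeat at most ceil(6 (z+s+1) ln(n) / (s+1)) times
Step 5:         draw new seeds and make one sweep; abandon the trial
                if it exceeds n^6 iterations or depth h*Pi + 1;
Step 6:         find a fixed point a as in Lemma 6;
Step 7:         if its value is at least n-z-s, save (r, seeds, a)
                in place of the previous triple, accept r, and
                end the trials;
Step 8:     if r was accepted, hi <- r; otherwise lo <- r
Output: the centers of Lemma 1(a) for the saved triple, written
        during one more sweep (any feasible set if none was saved)
```

Pairs of equal points are included in Step 2, so 0 is a candidate radius.

**Theorem 1** Algorithm 3 outputs a feasible set. With probability at least $1-1/n$, all but at most $z+s$ points are within $3\,\mathrm{OPT}$ of it, and within $2\,\mathrm{OPT}$ if $m=1$. It uses $O(m\log n+\log^4n)$ bits and expected polynomial time. For fixed $m$, its expected time is $\tilde O(n^2(1+z/(s+1)))$.

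**Proof** We prove the approximation guarantee here and the resource bounds in Lemma 7. Consider a trial with $r\ge\mathrm{OPT}$, and let $Z$ be as in Lemma 1(b). Summing Lemma 5(a) over the phases gives
$$\Pr[\text{failure}]\le2Nn^{-5}+3n^{-9}\le3n^{-3},\qquad\mathbb E\,\bar\omega_\Pi(Z)\le z+n^{-7}.\tag{3}$$
Weights are integers. By Markov's inequality, the probability that the run does not fail and has $\omega_N(Z)\le z+s$ is at least
$$1-\frac{z+n^{-7}}{z+s+1}-3n^{-3}\ge\frac{s+1}{2(z+s+1)}.$$
By Lemma 5, such a trial is not abandoned. By Lemmas 1 and 6, it accepts $r$.

Hence a radius $r\ge\mathrm{OPT}$ is rejected with probability at most $n^{-3}$. At most $n^2$ radii are tested, so with probability at least $1-1/n$ no such radius is rejected. In that case $lo<\mathrm{OPT}$ throughout. At termination no distance lies in $(lo,hi)$, so $hi\le\mathrm{OPT}$. Lemma 1(a) completes the proof. ■

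**Lemma 7** Algorithm 3 has the working space and running time stated in Theorem 1.

**Proof** For $b=8$, we have $h=O(\log n)$, $\Pi=O(\log^2n)$, and $N=O(n\log n)$. The current and saved seeds occupy $O(\log^4n)$ bits. So does a stack of $h\Pi+1$ frames. The prices and counters occupy $O(m\log n)$ bits.

The failure bound in Eq. (3) holds for every radius. The expected number of iterations in Step 5 is therefore at most
$$\mathbb E\,\bar Y_\Pi+n^6\Pr[\text{failure}]\le(1+\eta)^\Pi\,2Nn+2Nn+1=O(n^2\log n).$$
Each iteration takes polylogarithmic time. Later sweeps with the same seeds repeat the same calls, and Lemma 6 bounds their number. A trial thus takes polynomial time, and expected time $\tilde O(n^2)$ for fixed $m$.

With constant probability, the pair chosen in Step 3 eliminates at least a quarter of the remaining pairs, whichever way the test ends. The expected number of tested radii is therefore $O(\log n)$. Multiplying by the number of trials gives the bounds. ■

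Suppose exactly $k_j$ centers of each attribute are required, and enough points exist. One sweep decides whether a given point was opened. Thus $n$ further sweeps fill all quotas, in the same space and in polynomial time.

### 4.2 Deterministic fair *k*-center with outliers

We cannot simply choose each seed to minimize the expected weight of $Z$, because $Z$ is unknown. Instead, we maintain polynomially many runs and keep the average weight of every point close to one. The runs themselves are described by a few hash functions.

Fix $0<\gamma\le1$, and let $b$ be the largest power of two not exceeding $n^{\gamma/2}$. Then $22\le h=O(1/\gamma)$. The set $\Sigma$ of seeds of one phase has size $q^{4h}=n^{O(1/\gamma)}$, and we identify it with a field.

Put $K=n^{24}\le|\Sigma|$, and let $\xi_1,\dots,\xi_K$ be the first $K$ elements of $\Sigma$. For each phase $\pi$, we store one pair $(\sigma_\pi,\sigma'_\pi)\in\Sigma^2$. Run $i$ uses the seed $\sigma_\pi\xi_i+\sigma'_\pi$ in that phase. Writing $\operatorname{avg}$ for the average over the $K$ runs, we maintain
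$$\operatorname{avg}\rho_\pi\le\rho_0+4\pi\eta,\qquad\operatorname{avg}\bar\omega_\pi(u)\le1+2\pi\eta n\quad\text{for all }u\in Q.\tag{4}$$

**Algorithm 4 Deterministic fair k-center with outliers**

```
Input: an instance and a constant gamma
Step 1: for each distance r, in increasing order
Step 2:     for each phase, in order
Step 3:         store the first pair for which condition (4) holds;
Step 4:     for each of the K runs that never fails
Step 5:         run Algorithm 2;
Step 6:         if the value is at least n-z, stop
Output: the centers of Lemma 1(a) for this allocation
```

**Theorem 2** For each fixed $0<\gamma\le1$, Algorithm 4 outputs a feasible set with all but at most $z$ points within $3\,\mathrm{OPT}$, and within $2\,\mathrm{OPT}$ if $m=1$. It is deterministic, takes time $n^{O(1/\gamma)}$, and uses $O(m\log n+n^\gamma)$ bits.

**Proof** Condition (4) holds for $\pi=0$. Suppose it holds for $\pi-1$, and choose the next pair uniformly. The seeds of the $K$ runs are then uniform and pairwise independent.

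Each of the $n+1$ quantities being averaged lies in $[0,n]$. By Chebyshev's inequality, its average exceeds the expected average by more than $\eta$ with probability at most $n^2/(K\eta^2)=n^{-2}$. Hence some pair avoids all $n+1$ events. By Lemma 5(a), this pair satisfies condition (4). So Step 3 always succeeds.

Now let $r=\mathrm{OPT}$, and let $Z$ be as in Lemma 1(b). At most a fraction $3n^{-3}$ of the runs fail, and
$$\operatorname{avg}\bar\omega_\Pi(Z)\le z+2n^{-7}.$$
If every run that never fails had $\omega_N(Z)\ge z+1$, this average would be at least
$$(1-3n^{-3})(z+1)\ge z+1-3n^{-2},$$
a contradiction. So some run never fails and has $\omega_N(Z)\le z$. By Lemmas 1, 5, and 6, the algorithm stops at a radius at most $\mathrm{OPT}$, and its output has the stated quality. The resource bounds are proved in Lemma 8. ■

**Lemma 8** Algorithm 4 has the working space and running time stated in Theorem 2.

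**Proof** We show how to test condition (4). Examine one run at a time, going through its phases in order and stopping if it fails.

Suppose the run has not failed before the current phase. Membership in the alive set at the start of this phase can then be decided in fewer than $n^6$ iterations. We can therefore test sparsity by growing each $J(v)$ until it is complete or has $h$ indices.

If the phase is sparse, then Lemma 4(c) gives
$$Y'\le(1+\eta)\,n^6\,|\Sigma|,$$
because each seed has probability $1/|\Sigma|$. This bounds every $c_t(v)$ up to the end of the phase. So $Y'$, $H'$, and each $\omega'(u)$ can be computed in time $n^{O(1/\gamma)}$, by running Algorithm 1 and counting its iterations. Lemma 5(c) bounds the recursion depth.

The risks have the common denominator $qn^6(8b)^\lambda$, so their sum can be kept exactly in $O(b\log^2n)$ bits. The averages are checked one at a time. The stored pairs and the stack occupy $O(bh\log^3n)=O(n^\gamma)$ bits, and Algorithm 2 adds $O(m\log n)$ bits. All remaining loops have length $n^{O(1/\gamma)}$ and are nested to constant depth. ■

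The exponent in this running time is large. Theorem 2 is a complexity bound rather than a practical algorithm.

### 4.3 Limits on running time and working space

We finally explain the terms $n^2$ and $m$ in Theorem 1. Part (a) below is a standard argument. Part (b) uses the standard reduction from reachability to matching [30].

**Theorem 3** Consider algorithms that attain some finite ratio with probability at least $2/3$ on instances with $z=0$.

(a) Every such algorithm needs $\Omega(n^2)$ time in the worst case, even for $m=1$.

(b) Suppose one of them runs in polynomial time and $m^{1-\gamma}\operatorname{polylog}n$ bits, for a constant $0<\gamma<1$. Then reachability in a directed graph on $V$ has a bounded-error polynomial-time algorithm that uses $|V|^{1-\gamma}\operatorname{polylog}|V|$ bits.

**Proof** (a) Let $k=n-1$. Put one uniformly random pair of distinct points at distance 0, and all other such pairs at distance 1. A finite ratio requires a solution that omits exactly one point, which must belong to the hidden pair.

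An algorithm with $o(n^2)$ queries inspects this pair with probability $o(1)$. Otherwise it behaves as it does when all distances are 1, and that output is correct with probability at most $2/n$.

(b) Let $v_0\ne v_1$ be the source and the target. Form a bipartite graph with left side $V\setminus\{v_1\}$ and right side $V\setminus\{v_0\}$. Include the edge $(u,v)$ if $u\to v$ is an arc or $u=v$.

A simple path from $v_0$ to $v_1$ extends to a perfect matching by the edges $(v,v)$. Conversely, following a perfect matching from $v_0$ never repeats a vertex, so it reaches $v_1$. If the bipartite graph has an isolated vertex, reject.

Otherwise, create one point for each edge, with the right endpoint as its attribute. Set all quotas to 1. Two points are at distance 0 if they share their left endpoint, and at distance 1 otherwise. This instance can be accessed in logarithmic space, and $m=|V|-1$. Its feasible sets of cost 0 are exactly the perfect matchings.

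Run the assumed algorithm, and reject if it outputs more than $m$ points. As the output is written, check that its left endpoints and its right endpoints each list the corresponding side exactly once. For each side, compare the product $\prod_u(\xi-u)$ over the output endpoints with the same product over the side, at a random element $\xi$ of a prime field of size between $10|V|$ and $20|V|$. This takes $O(\log|V|)$ bits. A perfect matching always passes, and any other output passes with probability at most $1/10$. ■

The best space bound known to us for general directed reachability in polynomial time is $|V|/2^{\Theta(\sqrt{\log|V|})}$ [29]. Part (b) is thus a barrier to improvement, not an unconditional lower bound.

## 5 Conclusion

With read-only random access to the input, the fair $k$-center problem with outliers can be approximated with the optimal ratio without storing its centers or its outliers. A randomized algorithm needs only $O(m\log n+\log^4n)$ bits and expected polynomial time. A deterministic polynomial-time algorithm needs $O(m\log n+n^\gamma)$ bits for any fixed $\gamma>0$. Both respect the quotas and the outlier budget.

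We leave two questions open for fixed $m$. One is whether polylogarithmic space suffices for a deterministic polynomial-time algorithm with these guarantees. The other is whether time $\tilde O(n^2)$ and polylogarithmic space can be achieved together without extra outliers.
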